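# A Short Proof of the LMI Bound on the Output-to-Output Gain of Linear Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delays in a feedback loop can increase the damage caused by perturbations that a detector barely registers. Seifullaev and Teixeira bounded this damage, measured by the output-to-output gain (OOG), for linear systems with two bounded delays whose derivatives do not exceed one. Their bound holds whenever certain linear matrix inequalities (LMIs) are feasible. We give a short proof of their theorem, with the same LMIs and the same constants. It uses no Lyapunov–Krasovskii functional, reciprocally convex lemma or dissipativity lemma. Each auxiliary LMI is read as a triangle inequality, after which all delay terms are bounded by the same change of variables.

## 1. Introduction

When a control loop is closed over a network, its signals arrive late and may be corrupted on the way. A monitor usually looks for such corruption in the energy of a residual signal. The output-to-output gain of Teixeira et al. (2015) measures the largest loss of performance that is compatible with unit residual energy.

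Seifullaev and Teixeira (2026, Theorem 1) obtained an LMI bound on this gain for systems with independent measurement and actuation delays. Their proof differentiates a seven-term Lyapunov–Krasovskii functional, adds a descriptor identity (Fridman, 2001), and concludes through a dissipativity lemma. Its central estimate is imported from the reciprocally convex approach of Park et al. (2011). There, a delay interval of length $h$ is cut at the current delay $\tau$, and Jensen's inequality is applied to both pieces. A matrix lemma then removes the resulting weights $h/\tau$ and $h/(h-\tau)$, and the cases $\tau=0$ and $\tau=h$ are treated separately.

Variants of this estimate are compared by Gyurkovics and Takács (2017). The work closest to ours is Feng et al. (2020, Lemma 6), where an integral inequality replaces the reciprocally convex lemma inside a Krasovskii analysis. We owe to that work the idea of padding vectors with zeros, so that the off-diagonal block of a multiplier drops out. Integrating quadratic constraints instead of constructing a functional is the usual method of input–output analysis; see Fridman and Shaked (2006), Kao and Rantzer (2007), and Pfifer and Seiler (2015).

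The bound itself is due to Seifullaev and Teixeira. This paper simplifies its proof in two ways:

- *A geometric form of the central estimate.* Each auxiliary LMI defines a seminorm. Its triangle inequality reduces the estimate to the fact that two consecutive chords of a curve are together no longer than the arc. No reciprocal weights or exceptional cases arise.
- *One estimate for all delay terms.* Every remaining term compares the past of a nonnegative scalar function with its present. A single substitution bounds all of them, so no functional has to be chosen or differentiated.

Section 2 states the problem and the LMIs, and Section 3 gives the proof. Section 4 records two cases in which a hypothesis can be dropped. Section 5 concludes.

## 2. Problem Formulation

We study the system

$$
\begin{aligned}
\dot x(t)&=Ax(t)+A_1x(t-\tau_{\rm u}(t))+A_2x(t-\tau_{\rm y}(t))+Ba(t),\\
y_{\rm p}(t)&=C_{\rm p}x(t)+C_1x(t-\tau_{\rm u}(t))+D_{\rm p}a(t),\\
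y_{\rm r}(t)&=C_{\rm r}x(t)+C_2x(t-\tau_{\rm y}(t))+D_{\rm r}a(t),
\end{aligned}\tag{1}
$$

with state $x(t)\in\mathbb R^n$, perturbation $a$, performance output $y_{\rm p}$ and residual $y_{\rm r}$. The real matrices in (1) are arbitrary, so the observer-based loop of Seifullaev and Teixeira is included.

The index $i$ always ranges over $\{{\rm u},{\rm y}\}$. The delays are locally absolutely continuous and satisfy

$$
0\le\tau_i(t)\le h_i,\qquad \dot\tau_i(t)\le d_i\le1\quad\text{a.e.},\tag{2}
$$

where $h_i>0$. This covers every differentiable delay obeying these bounds: $t-\tau_i(t)$ is then monotone and everywhere differentiable, hence locally absolutely continuous.

Put $h=\max_i h_i$. The initial history $x_0=x|_{[-h,0]}$ lies in the space $W$ of absolutely continuous functions with square-integrable derivative. The input lies in $L_{2e}$, that is, it is square integrable on bounded intervals. Solutions are locally absolutely continuous and satisfy (1) almost everywhere, so $\dot x$, $y_{\rm p}$ and $y_{\rm r}$ are also square integrable on bounded intervals. The quantity to be bounded is

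$$
OOG=\sup\left\{\|y_{\rm p}\|_{L_2}^2:\ a\in L_{2e},\ x_0=0,\ \|y_{\rm r}\|_{L_2}^2\le1\right\}.
$$

For a symmetric matrix $X\ge0$, let $|z|_X=|X^{1/2}z|$, which is a seminorm. The decision variables are a scalar $\gamma>0$, symmetric $n\times n$ matrices $P,S_i,Q_i,R_i\ge0$, and arbitrary $n\times n$ matrices $P_2,P_3,S_{12}^i$. The LMIs are

$$
\Psi\le0,\qquad
M_i:=\begin{bmatrix}R_i&S_{12}^i\\ (S_{12}^i)^{\rm T}&R_i\end{bmatrix}\ge0.\tag{3}
$$

Here $\Psi$ is the symmetric matrix whose quadratic form at $\eta=\operatorname{col}(z,v,w_{\rm u},w_{\rm y},z_{\rm u},z_{\rm y},a)$ is

$$
\begin{aligned}
\eta^{\rm T}\Psi\eta={}&\gamma|C_{\rm p}z+C_1z_{\rm u}+D_{\rm p}a|^2-|C_{\rm r}z+C_2z_{\rm y}+D_{\rm r}a|^2+2z^{\rm T}Pv\\
&+2(P_2z+P_3v)^{\rm T}(Az+A_1z_{\rm u}+A_2z_{\rm y}+Ba-v)\\
&+\sum_i\Big(|z|_{S_i}^2-|w_i|_{S_i}^2+|z|_{Q_i}^2-(1-d_i)|z_i|_{Q_i}^2+h_i^2|v|_{R_i}^2-\xi_i^{\rm T}M_i\xi_i\Big),
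\end{aligned}\tag{4}
$$

with $\xi_i=\operatorname{col}(z-z_i,\ z_i-w_i)$. This is exactly the matrix of Seifullaev and Teixeira. The Appendix lists its blocks for comparison.

## 3. Main result: the gain bound from the triangle inequality

We begin with the familiar fact that a delay creates only a limited amount of energy. For zero history and $d<1$, it is the bound $(1-d)^{-1/2}$ on the gain of the delay operator (Gu et al., 2003; Kao and Rantzer, 2007).

**Lemma 1.** *Let $\sigma:[0,T]\to[0,h]$ be absolutely continuous with $\dot\sigma\le d\le1$ a.e., and let $f:[-h,T]\to[0,\infty)$ be integrable. Then*

$$
\int_0^T\big[(1-d)f(t-\sigma(t))-f(t)\big]\,dt\le\int_{-\sigma(0)}^0f(s)\,ds.
$$

*Proof.* The substitution $s=t-\sigma(t)$ is absolutely continuous with $\dot s\ge1-d\ge0$. Hence

$$
\int_0^T(1-d)f(t-\sigma(t))\,dt\le\int_{-\sigma(0)}^{T-\sigma(T)}f(s)\,ds\le\int_{-\sigma(0)}^{T}f(s)\,ds.
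$$

Subtract $\int_0^Tf$. ∎

Now assume (3) and fix a solution of (1). Since $M_i\ge0$, the triangle inequality gives

$$
\left|\begin{bmatrix}p\\q\end{bmatrix}\right|_{M_i}
\le\left|\begin{bmatrix}p\\0\end{bmatrix}\right|_{M_i}+\left|\begin{bmatrix}0\\q\end{bmatrix}\right|_{M_i}
=|p|_{R_i}+|q|_{R_i}.\tag{5}
$$

Take the chords $p=x(t)-x(t-\tau_i(t))$ and $q=x(t-\tau_i(t))-x(t-h_i)$, and put $\xi_i(t)=\operatorname{col}(p,q)$. These chords are the integrals of $\dot x(t-\theta)$ over $\theta\in[0,\tau_i(t)]$ and $\theta\in[\tau_i(t),h_i]$, so their total length is at most the arc length. By (5) and the Cauchy–Schwarz inequality,

$$
|\xi_i(t)|_{M_i}^2\le\Big(\int_0^{h_i}|\dot x(t-\theta)|_{R_i}\,d\theta\Big)^2\le h_i\int_0^{h_i}|\dot x(t-\theta)|_{R_i}^2\,d\theta.\tag{6}
$$

Evaluate (4) at $z=x(t)$, $v=\dot x(t)$, $w_i=x(t-h_i)$, $z_i=x(t-\tau_i(t))$ and $a=a(t)$. Its second line vanishes by (1). Thus $\Psi\le0$ and (6) give, for almost every $t\ge0$,

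$$
\begin{aligned}
\gamma|y_{\rm p}(t)|^2-|y_{\rm r}(t)|^2+\frac{d}{dt}|x(t)|_P^2
\le\sum_i\Big\{&\big[|x(t-h_i)|_{S_i}^2-|x(t)|_{S_i}^2\big]\\
&+\big[(1-d_i)|x(t-\tau_i(t))|_{Q_i}^2-|x(t)|_{Q_i}^2\big]\\
&+h_i\int_0^{h_i}\big[|\dot x(t-\theta)|_{R_i}^2-|\dot x(t)|_{R_i}^2\big]\,d\theta\Big\}.
\end{aligned}\tag{7}
$$

Each square bracket is an integrand of Lemma 1, with $(\sigma,d)$ equal to $(h_i,0)$, $(\tau_i,d_i)$ and $(\theta,0)$, respectively. Integrate (7) over $[0,T]$, using Fubini's theorem in the last term, and discard $|x(T)|_P^2\ge0$. The result is

$$
\gamma\int_0^T|y_{\rm p}|^2\,dt\le\int_0^T|y_{\rm r}|^2\,dt+c(x_0),\tag{8}
$$

where

$$
c(x_0)=|x(0)|_P^2+\sum_i\Big(\int_{-h_i}^0|x|_{S_i}^2\,ds+\int_{-\tau_i(0)}^0|x|_{Q_i}^2\,ds+h_i\int_0^{h_i}\!\!\int_{-\theta}^0|\dot x|_{R_i}^2\,ds\,d\theta\Big).\tag{9}
$$

This constant is finite, does not depend on $T$, and vanishes for $x_0=0$. Letting $T\to\infty$ in (8) completes the proof of the following theorem.

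**Theorem 1** (Seifullaev and Teixeira, 2026). *Let the delays in (1) be locally absolutely continuous and satisfy (2). Suppose that (3) holds for some $\gamma>0$, some $P,S_i,Q_i,R_i\ge0$ and some $P_2,P_3,S_{12}^i$. Then (1) is finite-gain $L_2$ output-to-output stable: for all $x_0\in W$ and $a\in L_{2e}$,*

$$
\|y_{\rm p}\|_{L_2}^2\le\frac1\gamma\|y_{\rm r}\|_{L_2}^2+\frac{c(x_0)}{\gamma}.
$$

*In particular, $OOG\le1/\gamma$.*

**Remark 1** (Relation to the original statement). The original theorem takes $P,S_i,Q_i,R_i$ positive definite, so it is contained in Theorem 1. The constant (9) equals the initial value $\bar V(0)$ of the functional used there, so the bias terms also agree.

That functional can be recovered as a by-product. If we keep $|x(T)|_P^2$ and the tails $\int_{T-\sigma(T)}^Tf$ discarded in Lemma 1, they add up to $\bar V(T)$ on the left of (8). This is the original dissipation inequality in integrated form.

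**Remark 2** (Meaning of the auxiliary LMIs). Step (5) uses the full content of $M_i\ge0$. Indeed, suppose only that $R_i\ge0$ and that $\xi^{\rm T}M_i\xi\le(|p|_{R_i}+|q|_{R_i})^2$ for all $\xi=\operatorname{col}(p,q)$. Applying this to $\pm q$ gives $|p^{\rm T}S_{12}^iq|\le|p|_{R_i}|q|_{R_i}$. Hence $\xi^{\rm T}M_i\xi\ge(|p|_{R_i}-|q|_{R_i})^2\ge0$.

## 4. Special cases

The condition $M_i\ge0$ and the rate bound on $\tau_i$ each enter the proof once. Two relaxations that are familiar from the Lyapunov–Krasovskii literature (Fridman, 2014) can therefore be read off directly.

### 4.1 Constant delays

If $\tau_i\equiv h_i$, the second chord is zero, and $\xi_i^{\rm T}M_i\xi_i=|p|_{R_i}^2$ for every $S_{12}^i$. Step (5) is then unnecessary, and Theorem 1 holds without the condition $M_i\ge0$ for that channel.

### 4.2 Fast-varying delays

If (3) holds with $d_i=1$ or with $Q_i=0$, the second bracket in (7) is nonpositive for that channel. Lemma 1 is then needed there only for constant $\sigma$. Theorem 1 therefore holds for every measurable $\tau_i$ with values in $[0,h_i]$, including the sawtooth delays produced by sampling.

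## 5. Conclusions

For linear systems with delays satisfying (2), the LMI bound of Seifullaev and Teixeira follows from the triangle inequality, the scalar Cauchy–Schwarz inequality and a change of variables. The matrices $\Psi$ and $M_i$ are unchanged, so the numerical bounds they report apply as they stand.

## Appendix. The blocks of $\Psi$

In the variables $(z,w_i,z_i)$, the form $-\xi_i^{\rm T}M_i\xi_i$ has the symmetric matrix

$$
\begin{bmatrix}
-R_i&S_{12}^i&R_i-S_{12}^i\\
*&-R_i&R_i-(S_{12}^i)^{\rm T}\\
*&*&-2R_i+S_{12}^i+(S_{12}^i)^{\rm T}
\end{bmatrix}.
$$

Adding the other terms of (4) gives

$$
\begin{aligned}
\Psi_{11}&=A^{\rm T}P_2+P_2^{\rm T}A+\textstyle\sum_i(S_i+Q_i-R_i)-C_{\rm r}^{\rm T}C_{\rm r}+\gamma C_{\rm p}^{\rm T}C_{\rm p},\\
\Psi_{12}&=P-P_2^{\rm T}+A^{\rm T}P_3,\qquad \Psi_{13}=S_{12}^{\rm u},\qquad \Psi_{14}=S_{12}^{\rm y},\\
\Psi_{15}&=R_{\rm u}-S_{12}^{\rm u}+P_2^{\rm T}A_1+\gamma C_{\rm p}^{\rm T}C_1,\\
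\Psi_{16}&=R_{\rm y}-S_{12}^{\rm y}+P_2^{\rm T}A_2-C_{\rm r}^{\rm T}C_2,\\
\Psi_{17}&=P_2^{\rm T}B-C_{\rm r}^{\rm T}D_{\rm r}+\gamma C_{\rm p}^{\rm T}D_{\rm p},\\
\Psi_{22}&=-P_3-P_3^{\rm T}+\textstyle\sum_ih_i^2R_i,\\
\Psi_{25}&=P_3^{\rm T}A_1,\qquad\Psi_{26}=P_3^{\rm T}A_2,\qquad\Psi_{27}=P_3^{\rm T}B,\\
\Psi_{33}&=-S_{\rm u}-R_{\rm u},\qquad\Psi_{35}=R_{\rm u}-(S_{12}^{\rm u})^{\rm T},\\
\Psi_{44}&=-S_{\rm y}-R_{\rm y},\qquad\Psi_{46}=R_{\rm y}-(S_{12}^{\rm y})^{\rm T},\\
\Psi_{55}&=-2R_{\rm u}+S_{12}^{\rm u}+(S_{12}^{\rm u})^{\rm T}-(1-d_{\rm u})Q_{\rm u}+\gamma C_1^{\rm T}C_1,\\
\Psi_{66}&=-2R_{\rm y}+S_{12}^{\rm y}+(S_{12}^{\rm y})^{\rm T}-(1-d_{\rm y})Q_{\rm y}-C_2^{\rm T}C_2,\\
\Psi_{57}&=\gamma C_1^{\rm T}D_{\rm p},\qquad\Psi_{67}=-C_2^{\rm T}D_{\rm r},\qquad\Psi_{77}=\gamma D_{\rm p}^{\rm T}D_{\rm p}-D_{\rm r}^{\rm T}D_{\rm r}.
\end{aligned}
$$

The other blocks above the diagonal are zero. This list agrees with the definition of $\Psi$ in Seifullaev and Teixeira (2026, Section 3).
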